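\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error Bounds and the Kurdyka--\L ojasiewicz Property without
Nondegeneracy for Analytic ODE Control under a Legendre Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constrained problems in function space, error bounds and convergence
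results are usually derived from strict complementarity or second-order
sufficient conditions. We show that neither is needed for a large class of
optimal control problems for ordinary differential equations. Consider a
control-affine problem with real analytic data, a positive Tikhonov term, and
a convex control penalty whose proximal map is piecewise analytic. Polyhedral
and Euclidean-ball constraints and the $\ell_1$ and group-lasso penalties
qualify. Assume that bounded inputs produce bounded states. We prove that the
objective has finitely many critical values on each bounded set, and that it
satisfies a H\"older error bound and a Kurdyka--\L ojasiewicz (KL) inequality
with an exponent at every critical point. Hence the proximal gradient method
with backtracking converges strongly in $L^2$ whenever its initial sublevel
set is bounded. Both inequalities extend to fully nonlinear analytic systems
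with bounded control sets under a strong Legendre condition, and to
subanalytic terminal constraints with bounded multipliers. The proof transfers
them from the finite-dimensional family of Pontryagin extremals. Its key step
is that every continuous piecewise analytic vector field has a subanalytic
flow. Counterexamples show that a KL exponent may fail to exist for a
second-order cone constraint, and for sign constraints on a two-dimensional
domain.
\end{abstract}

\noindent\textbf{Keywords:} error bounds, Kurdyka--\L ojasiewicz property,
optimal control, degeneracy, piecewise analytic vector fields

\noindent\textbf{MSC Classification:} 49J52, 49K15, 49M05, 34A36, 32B20

\section{Introduction}\label{sec:intro}

The Kurdyka--\L ojasiewicz (KL) property and error bounds (EBs) turn a small
stationarity residual into a small objective gap or a small distance to the
critical set. They underlie much of the convergence theory of descent methods
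\cite{LT93,AB09,ABS13}. In finite dimension they are easy to obtain.
Continuous subanalytic functions with closed domain have the KL property at
every point \cite{BDL07}, however degenerate the point may be.

Active manifolds offer a way to locate these properties on a smaller set.
Building on \cite{LP18,LT25}, Wu, Lee and Xie \cite{WLX26} proved that both
properties transfer between a Euclidean space and a $C^1$ active manifold, in
both directions and with the same gauge or desingularizer. They assume partial
smoothness and nondegeneracy, and for error bounds also separation of critical
values. The mechanism is identifiability: nearby points with a small residual
lie on the manifold.

Neither subanalyticity nor identifiability is available when the unknown is a
function. Consider the quadratic program
\begin{equation}\label{eq:intro}
 \min_{s\in\R,\ u\in L^2(-1,1)}\ \int_{-1}^1\Bigl(\tfrac12u^2+(t^2-s)u\Bigr)dt
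 \quad\text{s.t.}\quad u\ge0 .
\end{equation}
Its critical set is $\{(s,0):s\le0\}$. At the origin the constraint is active
everywhere, and its multiplier $t^2$ is positive almost everywhere. Yet for
small $s>0$ the point $(s,(s-t^2)_+)$ has residual $\frac43s^{3/2}$ and lies
at distance at least $s$ from the critical set. So the active subspace
$\{u=0\}$ is not identifiable. The linear error bound, which holds for all
finite-dimensional quadratic programs \cite{LT93}, also fails. With several
controls and nonlinear dynamics, many such arcs can appear and merge near one
critical point. This leads to the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering\itshape
Does analyticity of the data give a constrained optimal control problem an
error bound and the KL property at all critical points, including degenerate
ones?}}
\end{center}

Earlier work points in two directions. For smooth problems there is the
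\L ojasiewicz--Simon inequality \cite{Sim83}. Inequalities of this type have
been proved for control problems without control constraints by Baudouin and
Salomon \cite{BS08} and by Scagliotti \cite{Sca23}. The consequences of the KL
property for nonsmooth functions on Hilbert and metric spaces are also well
understood \cite{BDLM10,CM18}. On the other hand, Simon's reduction does not
apply to a pointwise constraint, as stressed by Colombo, Spolaor and Velichkov
\cite{CSV20}, who treat particular obstacle energies by direct arguments. For
constrained control problems, the classical stability and local convergence
theorems assume second-order sufficient conditions \cite{DH93,Dun96}. General
analyses of the proximal gradient method that avoid such conditions study weak
limit points of the iterates \cite{NW21}.

We answer the question affirmatively for ordinary differential equations,
provided the Hamiltonian is strongly convex in the control and the convex
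control penalty has a piecewise analytic proximal map. The first requirement
plays the part that ellipticity plays in Simon's theorem. It is automatic for
control-affine systems with a Tikhonov term. We assume nothing about the
switching structure, the isolatedness of critical points, or the second
variation.

The set to which we transfer is the family of Pontryagin extremals,
parametrized by their initial data. It is finite-dimensional, and every point
with a small residual $r$ lies within $O(\|r\|)$ of it. This replaces
identifiability. The difficulty is to prove that the objective is subanalytic
on this family, because extremals solve a nonsmooth differential equation and
their number of switchings might be unbounded near a degenerate one.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove a locally uniform bound on the number of switchings for every
continuous piecewise analytic vector field, and deduce that its flow is
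subanalytic (Theorem~\ref{thm:switch} and Corollary~\ref{cor:flow}). Bounds of
this kind go back to Brunovsk\'y \cite{Bru80}, for linear-quadratic problems
with linear control constraints, and to Sussmann \cite{Sus82}, for fields that
are analytic on the cells of a polyhedral partition. See also the non-Zeno
results in \cite{PS07}. Our argument needs continuity of the field but no
polyhedral structure.

\item For analytic terminal costs and under the Legendre condition, we show
that power-type error bounds and KL inequalities transfer in both directions
between the function space and the family of extremals, with the same
exponents (Theorem~\ref{thm:transfer}).

\item Our main result is a H\"older error bound and a KL inequality under
Assumption~\ref{ass:main} and the Legendre condition, without nondegeneracy
(Theorem~\ref{thm:main} and Corollary~\ref{cor:kl}). It allows terminal
constraints when multipliers are bounded. For control-affine problems with an
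analytic terminal cost, it gives strong convergence of bounded descent
sequences and an algebraic rate for control discretization
(Section~\ref{sec:app}).

\item We show that the existence of a KL exponent extends neither to all
semialgebraic convex control sets nor to controls of two independent
variables, and that the Legendre condition cannot be imposed only at the
reference control (Appendix~\ref{app:counter}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:flow} studies
piecewise analytic flows. The transfer and the main theorem are proved in
Sections~\ref{sec:transfer} and~\ref{sec:kl}. Applications follow in
Section~\ref{sec:app} and closing comments in Section~\ref{sec:concl}. The
counterexamples and the proofs of two preliminary lemmas are in the
appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for finite-dimensional norms, $\|\cdot\|$ for the norm of
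the Hilbert space under consideration, and $\overline\R=\R\cup\{+\infty\}$.
The Fr\'echet and limiting subdifferentials are $\hat\partial$ and $\partial$.
The slope of a function $\varphi$ at $a\in\dom\varphi$ is
\[
 |\nabla\varphi|(a)=\limsup_{b\to a,\ b\ne a}
 \frac{(\varphi(a)-\varphi(b))_+}{|a-b|}.
\]
For closed functions on a Euclidean space,
$\dist(0,\partial\varphi(a))\le|\nabla\varphi|(a)$ \cite[Ch.~8]{Iof17}. The
letter $C$ denotes a constant that may change from line to line.

\subsection{Subanalytic and Piecewise Analytic Maps}

A set is \emph{definable} if it is globally subanalytic. We use the following
standard facts \cite{DM96}. Graphs of analytic maps restricted to closed balls
or boxes are definable. Any set described by a first-order formula in
definable sets is definable. Finitely many definable sets admit a common
partition into finitely many connected definable cells, each of which is open
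or nowhere dense. We call a continuous map on an open set \emph{subanalytic}
if every point is the center of a closed ball over which its graph is
definable. We need two forms of the \L ojasiewicz inequality.

\begin{proposition}\label{prop:loj}
\begin{enumerate}
\item[(a)] Let $\varphi:\R^N\to\overline\R$ be definable, with closed domain,
and continuous on its domain. For each $a\in\dom\varphi$ there are
$\theta\in[\frac12,1)$ and $C$ such that
$|\varphi(b)-\varphi(a)|^\theta\le C|\nabla\varphi|(b)$ for all
$b\in\dom\varphi$ near $a$.
\item[(b)] Let $\mu\ge0$ be continuous and definable on a compact set, with
$\mu^{-1}(0)\neq\emptyset$. Then $\dist(\cdot,\mu^{-1}(0))^q\le C\mu$ on that
set, for some $q\ge1$ and $C$.
\end{enumerate}
\end{proposition}

Part (a) follows from \cite[Thm.~3.1]{BDL07} if $0\in\partial\varphi(a)$.
Otherwise it holds because the slope is bounded away from zero near $a$.
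Part (b) follows from \cite[Thm.~6.4]{BM88}.

\begin{definition}[Piecewise analytic map]
A map $X$ on an open subset of $\R^N$ is \emph{piecewise analytic} if it is
continuous and each point has a neighborhood carrying finitely many real
analytic maps $X_1,\dots,X_k$, called its \emph{pieces}, such that
$X(z)\in\{X_1(z),\dots,X_k(z)\}$ for all $z$ in that neighborhood.
\end{definition}

Such maps are locally Lipschitz \cite[Sec.~4.1]{Sch12}, and hence Lipschitz on
compact subsets of their domains. The class is closed under composition and
under forming tuples. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:pa}
\begin{enumerate}
\item[(a)] Piecewise analytic maps are subanalytic.
\item[(b)] Let $h$ be proper, closed and convex, with $\prox_h$ piecewise
analytic. Then $h\circ\prox_h$ is piecewise analytic. Near any point $\bar z$,
the pieces $\Pi_i$ of $\prox_h$ can be chosen so that
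$\Pi_i(\bar z)=\prox_h(\bar z)$ and each Jacobian $\nabla\Pi_i(\bar z)$ is
symmetric with eigenvalues in $[0,1]$.
\end{enumerate}
\end{lemma}

\subsection{The Control Problem}

The unknown is $x=(s,u)$ in the Hilbert space $\R^d\times L^2(0,T;\R^m)$,
where $d=0$ is allowed. Its state $y_x$, with values in $\R^n$, solves
\[
 \dot y=F(t,y,u),\qquad y(0)=y_0+Es,
\]
for a fixed vector $y_0$ and matrix $E$. The variable $s$ represents free
initial data. It also represents finite-dimensional parameters, which can be
treated as constant states. We minimize
\begin{equation}\label{eq:problem}
 f(x)=J(x)+G(y_x(T)),\qquad
 J(x)=\underbrace{\int_0^T\ell(t,y_x,u)\,dt}_{J_0(x)}
      +\underbrace{\int_0^Th(u)\,dt}_{I_h(x)} .
\end{equation}
Let $U$ be the closure of $\dom h$. We call $x$ \emph{admissible} if
$u(t)\in U$ almost everywhere, and set $f(x)=+\infty$ otherwise. The following
assumption is in force in all results about \eqref{eq:problem}.

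\begin{assumption}\label{ass:main}
\begin{enumerate}
\item[(i)] $F$ and $\ell$ are real analytic on $\R\times\R^n\times\R^m$.
\item[(ii)] $h:\R^m\to\overline\R$ is proper, closed and convex, and $\prox_h$
is piecewise analytic.
\item[(iii)] $G:\R^n\to\overline\R$ has closed domain, is continuous on its
domain, and is definable on every closed ball.
\item[(iv)] Either $U$ is bounded, or the problem is \emph{control-affine},
by which we mean
\[
 F=F_0(t,y)+B(t,y)u,\qquad \ell=\ell_0(t,y)+\tfrac\alpha2|u|^2,\qquad\alpha>0 .
\]
\item[(v)] For $x$ in any bounded set of admissible points, the states $y_x$
exist on $[0,T]$ and are uniformly bounded.
\end{enumerate}
\end{assumption}

Condition (ii) holds for every convex piecewise linear-quadratic $h$, whose
proximal map is piecewise affine. This includes an $\ell_1$ penalty combined
with any polyhedral constraint. The explicit proximal formulas show that it
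also holds for Euclidean balls and for the group-lasso penalty with disjoint
groups. Condition (iii) holds for an analytic function plus the indicator of a
closed semialgebraic target. Condition (v) holds if
$|F(t,y,v)|\le C(1+|y|)(1+|v|)$.

The Hamiltonian is $H(t,y,p,v)=\ell(t,y,v)+\ip p{F(t,y,v)}$. Subscripts denote
partial derivatives, and the subscript $u$ refers to the control argument. For
admissible $x$ and $\lambda\in\R^n$, the adjoint $p=p_{x,\lambda}$ solves the
linear equation
\[
 \dot p=-H_y(t,y_x,p,u),\qquad p(T)=\lambda .
\]
We put
\[
 \Gamma(x,\lambda)=\bigl(E^\top p(0),\,H_u(\cdot,y_x,p,u)\bigr),\qquad
 \DD(x,\lambda)=\Gamma(x,\lambda)+\partial I_h(x).
\]
Here $\partial I_h(x)$ consists of the pairs $(0,\zeta)$ with $\zeta\in L^2$
and $\zeta(t)\in\partial h(u(t))$ almost everywhere \cite[Ch.~16]{BC17}. The
elements of $\DD(x,\lambda)$ with $\lambda\in\partial G(y_x(T))$ are the
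residuals of the first-order optimality system. The \emph{critical set} is
\[
 S=\{x\in\dom f:\ 0\in\DD(x,\lambda)\text{ for some }
 \lambda\in\partial G(y_x(T))\}.
\]
The following estimates are standard; a proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:est}
For admissible $x,x'$ and vectors $\lambda,\lambda'$ in given bounded sets,
the adjoints are uniformly bounded, $\|y_x-y_{x'}\|_\infty\le C\|x-x'\|$, and
\begin{gather}
 \|p_{x,\lambda}-p_{x',\lambda'}\|_\infty
 +\|\Gamma(x,\lambda)-\Gamma(x',\lambda')\|
 \le C\bigl(\|x-x'\|+|\lambda-\lambda'|\bigr),\label{eq:lip}\\
 \bigl|J_0(x')-J_0(x)+\ip\lambda{y_{x'}(T)-y_x(T)}
 -\ip{\Gamma(x,\lambda)}{x'-x}\bigr|\le C\|x'-x\|^2.\label{eq:taylor}
\end{gather}
Consequently, for every $r\in\DD(x,\lambda)$,
\begin{equation}\label{eq:weak}
 J(x')-J(x)+\ip\lambda{y_{x'}(T)-y_x(T)}\ge\ip r{x'-x}-C\|x'-x\|^2 .
\end{equation}
\end{lemma}

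When $G$ is analytic on $\R^n$, we write $p_x$ for the adjoint with
$\lambda=\nabla G(y_x(T))$. By \eqref{eq:taylor}, the function
$g(x)=J_0(x)+G(y_x(T))$ then has the gradient
$\nabla g(x)=\Gamma(x,\nabla G(y_x(T)))$ relative to the admissible set. Hence
\begin{equation}\label{eq:subdiff}
 \hat\partial f(x)=\nabla g(x)+\partial I_h(x)=\DD\bigl(x,\nabla G(y_x(T))\bigr),
\end{equation}
and $S=\{x:0\in\hat\partial f(x)\}$.

\begin{definition}[Legendre condition]
Let
\[
 \OO=\{(t,y,p):\ H_{uu}(t,y,p,v)\text{ is positive definite for all }v\in U\}.
\]
A pair $(x,\lambda)$ satisfies the \emph{Legendre condition} if
$(t,y_x(t),p_{x,\lambda}(t))\in\OO$ for all $t\in[0,T]$. For analytic $G$ we
say this of $x$ alone, with $\lambda=\nabla G(y_x(T))$.
\end{definition}

The set $\OO$ is open by Assumption~\ref{ass:main}(iv). In the control-affine
case $H_{uu}=\alpha I$, so $\OO$ is the whole space and the condition always
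holds. It is a pointwise condition, and it allows the second variation of $f$
to be indefinite or singular.

\begin{definition}[EB and KL with exponents]\label{def:ebkl}
Let $G$ be analytic and $\bar x\in S$. We say that $f$ has an \emph{EB of
order} $q\ge1$, respectively \emph{KL exponent} $\theta\in[\frac12,1)$, at
$\bar x$ if there are $C,\epsilon>0$ such that
\[
 \dist(x,S)^q\le C\dist(0,\hat\partial f(x)),\quad\text{respectively}\quad
 |f(x)-f(\bar x)|^\theta\le C\dist(0,\hat\partial f(x)),
\]
whenever $\|x-\bar x\|<\epsilon$ and $|f(x)-f(\bar x)|<\epsilon$.
\end{definition}

In the terminology of \cite{WLX26}, the gauge is $t^q$ and the desingularizer
is $t^{1-\theta}$. Our KL inequality also covers values below $f(\bar x)$.

\section{Piecewise Analytic Vector Fields and Their Flows}\label{sec:flow}

This section is independent of the control problem. Its aim is the following
bound, which holds without any transversality.

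\begin{theorem}[Bounded switching]\label{thm:switch}
Let $X$ be a piecewise analytic vector field with pieces $X_1,\dots,X_k$ near
$\bar z\in\R^N$. There are a closed ball $\mathcal B$ centered at $\bar z$, a
time $\tau>0$ and an integer $N_*$ with the following property. If
$z:I\to\mathcal B$ solves $\dot z=X(z)$ on a compact interval of length at
most $\tau$, then $I$ can be divided into at most $N_*$ intervals, on each of
which $\dot z=X_i(z)$ for a single index $i$.
\end{theorem}

The idea is that the differences between the pieces behave along a trajectory
like one vector-valued polynomial of bounded degree, at all time scales at
once. Where a single monomial dominates, the pieces fall into two groups, and
continuity forbids a switch from one group to the other. The use of an
ascending chain of ideals of Lie derivatives in Step~1 is classical in the
counting of zeros along smooth trajectories; see, for example, \cite{NY99}.

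\begin{proof}
Given a trajectory $z$ and a nonempty set $A\subseteq\{1,\dots,k\}$, call a
compact interval \emph{$A$-covered} if $X(z(t))\in\{X_i(z(t)):i\in A\}$ at
each of its points. We prove by induction on the cardinality of $A$ that the
conclusion holds for $A$-covered intervals. There are finitely many sets $A$,
so we may shrink $\mathcal B$ and $\tau\le1$ for each of them. Singletons are
trivial.

Let $A$ have at least two elements, and relabel so that $1\in A$. Let $I$ be
$A$-covered. Call a compact subinterval of $I$ \emph{full} if it is not
$A'$-covered for any proper subset $A'$ of $A$. By the induction hypothesis,
it suffices to divide $I$ into a bounded number of intervals that are not
full. All constants below are independent of the trajectory.

\smallskip\noindent\textbf{Step 1: a polynomial model.}
Define analytic maps with values in $(\R^N)^A$ by
\[
 D_0=(X_i-X_1)_{i\in A},\qquad D_{j+1}=(\nabla D_j)X_1 .
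\]
We give $(\R^N)^A$ the norm $|(b_i)|=\max_i|b_i|$. The ring of analytic germs
at $\bar z$ is Noetherian. Hence, for some $\nu\ge1$, the components of
$D_\nu$ belong to the ideal generated by those of $D_0,\dots,D_{\nu-1}$. After
shrinking $\mathcal B$, we have $|D_\nu|\le C\sum_{j<\nu}|D_j|$ on
$\mathcal B$. Put $d_j(t)=D_j(z(t))$. Since $I$ is $A$-covered,
$|\dot z-X_1(z)|\le|d_0|$ on $I$. Therefore
\begin{equation}\label{eq:chain}
 |\dot d_j-d_{j+1}|\le C|d_0|\quad(j<\nu),\qquad
 |d_\nu|\le C\sum_{j<\nu}|d_j| .
\end{equation}
Fix any $t_0\in I$ and set $a_j=d_j(t_0)/j!$ and
$M(r)=\max_{j<\nu}|a_j|r^j$. We claim that
\begin{equation}\label{eq:model}
 \Bigl|d_0(t)-\sum_{j<\nu}a_j(t-t_0)^j\Bigr|\le C_0\,r\,M(r),
 \qquad r=|t-t_0|,\quad t\in I,
\end{equation}
with $C_0$ independent of $t_0$. For fixed $t$, define
\[
 e_j(\sigma)=(t-t_0)^jd_j\bigl(t_0+\sigma(t-t_0)\bigr),
 \qquad 0\le\sigma\le1,\quad j<\nu .
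\]
Let $\mathcal N(e_0,\dots,e_{\nu-1})=(e_1,\dots,e_{\nu-1},0)$. As $r\le1$,
\eqref{eq:chain} gives $|e'-\mathcal Ne|\le Cr|e|$. Gronwall's inequality
yields
\[
 |e(1)-\exp(\mathcal N)e(0)|\le Cr|e(0)|\le CrM(r).
\]
The first block of this inequality is \eqref{eq:model}.

If all the $a_j$ vanish for some $t_0$, then $d_0\equiv0$ on $I$. In that case
$I$ is $\{1\}$-covered and we are done. So we assume that $M(r)>0$ for $r>0$,
whatever the choice of $t_0$. Set $\varepsilon=1/(8k\nu)$, and decrease $\tau$
so that $C_0\tau\le1/(8k)$.

\smallskip\noindent\textbf{Step 2: full intervals contain transition points.}
Call $r>0$ a \emph{transition radius} for $t_0$ if
$|a_j|r^j\ge\varepsilon M(r)$ for at least two indices $j$. We show that every
full interval $I'\subseteq I\setminus\{t_0\}$ contains a point whose distance
to $t_0$ is a transition radius.

Suppose not. The closed sets
$\{t\in I':|a_j||t-t_0|^j\ge\varepsilon M(|t-t_0|)\}$ are then disjoint and
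cover $I'$, so one of them is $I'$. For the corresponding $j$, the term
$|a_j||t-t_0|^j$ attains the maximum on all of $I'$, and \eqref{eq:model}
gives
\begin{equation}\label{eq:dir}
 \Bigl|\frac{d_0(t)}{(t-t_0)^j}-a_j\Bigr|
 \le(\nu\varepsilon+C_0\tau)|a_j|\le\frac{|a_j|}{4k},\qquad t\in I'.
\end{equation}
Write $a_j=(b_i)_{i\in A}$, so that $b_1=0$ and $\max_i|b_i|=|a_j|>0$. Join
$i,i'\in A$ by an edge if $|b_i-b_{i'}|\le|a_j|/(2k)$. This graph is
disconnected, since otherwise every $|b_i|$ would be at most $|a_j|/2$. Split
$A$ into nonempty sets $A'$ and $A''$ with no edge between them. By
\eqref{eq:dir},
\[
 X_i(z(t))\ne X_{i'}(z(t))\qquad\text{for }i\in A',\ i'\in A'',\ t\in I'.
\]
Consider the times in $I'$ at which $X(z(t))$ agrees with a piece from $A'$,
and those at which it agrees with a piece from $A''$. These two sets are
disjoint and cover $I'$. They are closed because $X$ is continuous. One of
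them is therefore $I'$, so $I'$ is not full, a contradiction.

\smallskip\noindent\textbf{Step 3: there are few adjacent full intervals.}
Call the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, \emph{dyadic ranges}. At
a transition radius there are indices $j\ne l$ with $a_j,a_l\neq0$ and
\[
 \varepsilon\le\frac{|a_j|}{|a_l|}\,r^{j-l}\le\varepsilon^{-1}.
\]
For each pair, this confines $r$ to an interval whose endpoints have ratio at
most $\varepsilon^{-2}$. So the transition radii for $t_0$ meet at most
$L_0=\nu^2\lceil2\log_2(1/\varepsilon)+2\rceil$ dyadic ranges.

Let $\mathcal T\subset I$ be a finite set such that any two consecutive points
bound a full interval. Then any two points of $\mathcal T$ bound a full
interval. We claim that for each $t_0\in\mathcal T$, the distances from $t_0$
to the other points of $\mathcal T$ meet at most $L=4L_0+2$ dyadic ranges.
Suppose the points on one side of $t_0$ meet $L'$ ranges, and choose one point
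for each range. Consecutive chosen points bound $L'-1$ full intervals that
avoid $t_0$. By Step~2, each of them contains a point at a transition radius.
Any one dyadic range contains distances from at most two of these intervals.
Hence $L'-1\le2L_0$, which proves the claim.

It follows that $\mathcal T$ has at most $4^L$ points. Suppose it has more.
Starting from $\mathcal T_0=\mathcal T$, divide the convex hull of
$\mathcal T_i$ into four equal closed intervals. Let $\mathcal T_{i+1}$ be the
part of $\mathcal T_i$ in a most populated one. Then $\mathcal T_L$ has at
least two points, and the diameters satisfy $0<\Delta_{i+1}\le\Delta_i/4$ for
$i<L$. Choose $t_0\in\mathcal T_L$. For each $i=0,\dots,L$, some point of
$\mathcal T_i$ has distance from $t_0$ in $[\Delta_i/2,\Delta_i]$. Successive
distances differ by a factor of at least two, so they lie in $L+1$ different
dyadic ranges. This contradicts the claim.

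\smallskip\noindent\textbf{Step 4: the partition.}
The closure of a nested union of intervals that are not full is not full,
because there are finitely many subsets $A'$ and being covered is a closed
condition. In particular, if $[a,b]$ is full, then $[a',b]$ is full for some
$a'\in(a,b)$. If $[a,b]$ were full for every $b\in I$ with $b>a$, where
$a<\max I$, repeating this observation would produce arbitrarily many adjacent
full intervals. Step~3 excludes this.

We may therefore set $s_0=\min I$ and, as long as $s_i<\max I$, let
$s_{i+1}>s_i$ be the largest point of $I$ such that $[s_i,s_{i+1}]$ is not
full. Each interval $[s_i,s_{i+2}]$ is full. By Step~3 the construction
reaches $\max I$ after at most $2\cdot4^L$ steps. This is the required
partition.
\end{proof}

\begin{corollary}[Subanalytic flow]\label{cor:flow}
For every $T>0$, the time-$T$ map of a piecewise analytic vector field is
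locally Lipschitz and subanalytic on its open domain of definition.
\end{corollary}

\begin{proof}
Uniqueness of trajectories, openness of the domain and the Lipschitz property
follow because the field is locally Lipschitz. Take $\mathcal B,\tau,N_*$ from
Theorem~\ref{thm:switch}. By Lemma~\ref{lem:pa}(a), the sets
$\mathcal B_i=\mathcal B\cap\{X=X_i\}$ are definable. Decrease $\tau$ so that
the flow $\Theta_i$ of each $X_i$ is analytic near $[0,\tau]\times\mathcal B$.
Decrease it further so that trajectories of $X$ starting in the concentric
ball $\mathcal B'$ of half the radius stay in $\mathcal B$ up to time $\tau$.

Let $z_0\in\mathcal B'$ and $t\in[0,\tau]$. By the theorem and by uniqueness,
the flow of $X$ takes $z_0$ to $z'$ in time $t$ exactly when the following
holds. There are indices $i_j$, times $t_j\ge0$ and points
$z_j\in\mathcal B$, for $1\le j\le N_*$, such that $\sum_jt_j=t$,
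$z_{N_*}=z'$, and
\[
 z_j=\Theta_{i_j}(t_j,z_{j-1}),\qquad
 \Theta_{i_j}(\sigma,z_{j-1})\in\mathcal B_{i_j}
 \quad\text{for all }\sigma\in[0,t_j].
\]
This is a finite disjunction of first-order formulas. So the flow is definable
on $[0,\tau]\times\mathcal B'$. A trajectory on $[0,T]$ is covered by the
interiors of finitely many such balls $\mathcal B'$. Near its initial point,
the time-$T$ map is thus a finite composition of definable maps.
\end{proof}

\section{Transferability to the Family of Extremals}\label{sec:transfer}

\subsection{The Family of Extremals}

For $w=(t,y,p)\in\OO$, the function $H(w,\cdot)+h$ is closed and strongly
convex. Let $\pi(w)$ be its minimizer. On a compact subset of $\OO$ the
modulus of strong convexity is at least some $c>0$, and therefore
\begin{equation}\label{eq:feedback}
 |v-\pi(w)|\le|\rho|/c\qquad\text{whenever }\rho\in H_u(w,v)+\partial h(v).
\end{equation}

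\begin{lemma}\label{lem:feedback}
The maps $\pi$ and $h\circ\pi$ are piecewise analytic on $\OO$.
\end{lemma}

\begin{proof}
Fix $\bar w\in\OO$ and let $\bar v=\pi(\bar w)$. Applying \eqref{eq:feedback}
with $v=\bar v$ and $\rho=H_u(w,\bar v)-H_u(\bar w,\bar v)$ shows that $\pi$
is continuous at $\bar w$. The optimality condition for $\pi(w)$ reads
\begin{equation}\label{eq:fixed}
 \pi(w)=\prox_h\bigl(\pi(w)-H_u(w,\pi(w))\bigr).
\end{equation}
Take the pieces $\Pi_i$ of Lemma~\ref{lem:pa}(b) at
$\bar z=\bar v-H_u(\bar w,\bar v)$. For $w$ near $\bar w$, the point $\pi(w)$
solves one of the equations $v-\Pi_i(v-H_u(w,v))=0$. Each of them holds at
$(\bar w,\bar v)$. Its Jacobian in $v$ there is $I-P+PQ$, where
$P=\nabla\Pi_i(\bar z)$ and $Q=H_{uu}(\bar w,\bar v)$.

This matrix is invertible. Suppose $(I-P)b+PQb=0$, and work in an orthonormal
eigenbasis of $P$ with eigenvalues $\beta_j\in[0,1]$. Then
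$(1-\beta_j)b_j+\beta_j(Qb)_j=0$, so $b_j(Qb)_j\le0$ for every $j$. Thus
$\ip b{Qb}\le0$ and $b=0$. By the analytic implicit function theorem, each
equation has a unique solution near $\bar v$, analytic in $w$. These solutions
are pieces for $\pi$. The assertion about $h\circ\pi$ follows from
\eqref{eq:fixed} and Lemma~\ref{lem:pa}(b).
\end{proof}

For $\xi=(s,\eta)\in\R^d\times\R^n$, consider the Hamiltonian system
\begin{equation}\label{eq:ham}
 \dot y=F(t,y,\pi(t,y,p)),\qquad \dot p=-H_y(t,y,p,\pi(t,y,p)),
\end{equation}
with $y(0)=y_0+Es$ and $p(0)=\eta$. Let $\Xi$ be the open set of those $\xi$
for which the solution exists on $[0,T]$ with graph in $\OO$. For $\xi\in\Xi$
we define
\[
 x_\xi=\bigl(s,\pi(\cdot,y,p)\bigr),\qquad Y(\xi)=y(T),\qquad
 \Lambda(\xi)=p(T).
\]
We call $x_\xi$ an \emph{extremal}. No terminal condition is imposed on it. By
construction,
\begin{equation}\label{eq:extres}
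 (E^\top\eta,0)\in\DD(x_\xi,\Lambda(\xi)).
\end{equation}

\begin{proposition}\label{prop:tame}
The maps $Y$, $\Lambda$ and $\xi\mapsto J(x_\xi)$ are locally Lipschitz and
subanalytic on $\Xi$. The map $\xi\mapsto x_\xi$ is locally Lipschitz.
\end{proposition}

\begin{proof}
Append to \eqref{eq:ham} the equation $\dot t=1$ and a cost variable with
derivative $\ell(t,y,\pi)+h(\pi)$. By Lemma~\ref{lem:feedback}, this gives a
piecewise analytic vector field on $\OO\times\R$. The first assertion follows
from Corollary~\ref{cor:flow}. The second follows from Gronwall's inequality,
since $\pi$ is locally Lipschitz.
\end{proof}

To handle the terminal cost, we introduce a separate variable $z$ for the
terminal state and define
\begin{align*}
 \Phi(\xi,z)&=J(x_\xi)+\ip{\Lambda(\xi)}{Y(\xi)-z}+G(z),\\
 \mu(\xi,z,\lambda)&=|E^\top\eta|+|Y(\xi)-z|+|\Lambda(\xi)-\lambda| .
\end{align*}
The next lemma is our substitute for identifiability.

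\begin{lemma}[Approximation by extremals]\label{lem:shadow}
Let $K\subset\OO$ be compact and $R>0$. There are $C,\epsilon>0$ and a compact
set $\Xi_0\subset\Xi$ with the following property. Suppose that $x=(s,u)$ is
admissible and that
\begin{equation}\label{eq:triple}
 \|x\|\le R,\qquad (t,y_x(t),p_{x,\lambda}(t))\in K\ \ (0\le t\le T),\qquad
 r\in\DD(x,\lambda),\qquad\|r\|\le\epsilon .
\end{equation}
Then $\xi=(s,p_{x,\lambda}(0))$ belongs to $\Xi_0$ and, with $z=y_x(T)$,
\begin{equation}\label{eq:shadow}
 \|x-x_\xi\|+\mu(\xi,z,\lambda)\le C\|r\| .
\end{equation}
If moreover $z\in\dom G$, then
\begin{equation}\label{eq:value}
 |f(x)-\Phi(\xi,z)|\le C\|r\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y_x$, $p=p_{x,\lambda}$ and $r=(E^\top p(0),\rho)$. Let
$K'\subset\OO$ be a compact neighborhood of $K$. By \eqref{eq:feedback},
\[
 |u(t)-\pi(t,y(t),p(t))|\le C|\rho(t)|\qquad\text{for almost every }t.
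\]
By Assumption~\ref{ass:main}(iv), $F$ and $H_y$ are Lipschitz in $v\in U$,
uniformly over $K'$. So $(y,p)$ solves \eqref{eq:ham} up to an error of size
at most $C|\rho(t)|$. The right-hand side of \eqref{eq:ham} is Lipschitz on
$K'$. By Gronwall's inequality, the exact solution with the same initial value
stays within $C\|r\|$ of $(y,p)$ as long as its graph remains in $K'$. For
small $\epsilon$ it cannot reach the boundary of $K'$, so it exists on
$[0,T]$. Since $\pi$ is Lipschitz on $K'$ and $|E^\top p(0)|\le\|r\|$, we
obtain \eqref{eq:shadow}.

Let $\Xi_0$ be the set of $(s,\eta)\in\Xi$ with $|s|\le R$ whose solution has
graph in $K'$. It is bounded, and it is closed by the Arzel\`a--Ascoli
theorem.

Finally, abbreviate $Y=Y(\xi)$ and $\Lambda=\Lambda(\xi)$. Then
\[
 f(x)-\Phi(\xi,z)=J(x)-J(x_\xi)+\ip\Lambda{z-Y}.
\]
Apply \eqref{eq:weak} at $x_\xi$ with the residual \eqref{eq:extres}. Its
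linear term vanishes because $x$ and $x_\xi$ have the same first component. So
the difference above is at least $-C\|x-x_\xi\|^2$. Applying \eqref{eq:weak}
at $x$ shows that it is at most
\[
 \|r\|\,\|x-x_\xi\|+C\|x-x_\xi\|^2+|\Lambda-\lambda|\,|z-Y| .
\]
Now \eqref{eq:value} follows from \eqref{eq:shadow}.
\end{proof}

\subsection{Transfer with the Same Exponents}

For analytic $G$, define the \emph{shooting residual} and its zero set by
\[
 \sigma(\xi)=|E^\top\eta|+|\Lambda(\xi)-\nabla G(Y(\xi))|,\qquad
 Z=\sigma^{-1}(0),
\]
and write $\xi(x)=(s,p_x(0))$. The following is a function-space counterpart
of the transfer theorems in \cite{WLX26}.

\begin{theorem}\label{thm:transfer}
Let $G$ be analytic, let $\bar x\in S$ satisfy the Legendre condition, and put
$\bar\xi=\xi(\bar x)$. Let $q\ge1$ and $\theta\in[\frac12,1)$.
\begin{enumerate}
\item[(a)] $f$ has an EB of order $q$ at $\bar x$ if and only if
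$\dist(\xi,Z)^q\le C\sigma(\xi)$ for some $C$ and all $\xi$ near $\bar\xi$.
\item[(b)] $f$ has KL exponent $\theta$ at $\bar x$ if and only if
$|f(x_\xi)-f(\bar x)|^\theta\le C\sigma(\xi)$ for some $C$ and all $\xi$ near
$\bar\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:est}, the map $x\mapsto\xi(x)$ is Lipschitz on the
admissible points near $\bar x$, and one compact set $K\subset\OO$ contains
the graphs of $(y_x,p_x)$ for all these points. Lemma~\ref{lem:shadow} with
$r=0$ shows that every $x\in S$ near $\bar x$ satisfies $\xi(x)\in Z$ and
$x=x_{\xi(x)}$. Conversely, $x_\xi\in S$ for $\xi\in Z$, by \eqref{eq:extres}.

For the ``if'' parts, it suffices to consider $x$ near $\bar x$ and a small
$r\in\hat\partial f(x)$. Put $\xi=\xi(x)$ and $z=y_x(T)$. By \eqref{eq:shadow}
with $\lambda=\nabla G(z)$, we have $\sigma(\xi)\le C\|r\|$ and
\[
 |f(x_\xi)-\Phi(\xi,z)|
 =|G(Y(\xi))-G(z)-\ip{\Lambda(\xi)}{Y(\xi)-z}|\le C\|r\|^2 .
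\]
With \eqref{eq:value} and Proposition~\ref{prop:tame}, this gives
\[
 \dist(x,S)\le C\|r\|+C\dist(\xi,Z),\qquad
 |f(x)-f(\bar x)|\le|f(x_\xi)-f(\bar x)|+C\|r\|^2 .
\]
Both claims follow, because $1/q\le1$ and $1/\theta\le2$.

For the ``only if'' parts, let $\xi$ be near $\bar\xi$. Apply \eqref{eq:lip}
at $x_\xi$ with the two terminal values $\Lambda(\xi)$ and $\nabla G(Y(\xi))$.
By \eqref{eq:extres} and \eqref{eq:subdiff},
\[
 \dist(0,\hat\partial f(x_\xi))+|\xi-\xi(x_\xi)|\le C\sigma(\xi).
\]
Since $(x_\xi,f(x_\xi))\to(\bar x,f(\bar x))$ as $\xi\to\bar\xi$, this proves
(b). It also proves (a), because
$\dist(\xi,Z)\le|\xi-\xi(x_\xi)|+C\dist(x_\xi,S)$.
\end{proof}

\section{The Error Bound and the KL Property}\label{sec:kl}

We first prove a \L ojasiewicz inequality on the finite-dimensional side. In
the next lemma and theorem, $G$ is only required to satisfy
Assumption~\ref{ass:main}(iii).

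\begin{lemma}\label{lem:finite}
Each $(\bar\xi,\bar z)\in\Xi\times\dom G$ has an open neighborhood on which,
for some $C$ and $\theta\in[\frac12,1)$,
\[
 |\Phi(\xi,z)-\Phi(\bar\xi,\bar z)|^\theta\le C\mu(\xi,z,\lambda)
 \qquad\text{for all }\lambda\in\partial G(z).
\]
\end{lemma}

\begin{proof}
Suppose first that $\lambda\in\hat\partial G(z)$. For $(\xi',z')$ near
$(\xi,z)$, write $Y,\Lambda$ and $Y',\Lambda'$ for the values at $\xi$ and
$\xi'$. Then
\begin{align*}
 \Phi(\xi',z')-\Phi(\xi,z)
 ={}&\bigl[J(x_{\xi'})-J(x_\xi)+\ip\Lambda{Y'-Y}\bigr]
 +\ip{\Lambda'-\Lambda}{Y'-z'}\\
 &+\bigl[G(z')-G(z)-\ip\Lambda{z'-z}\bigr].
\end{align*}
By \eqref{eq:weak}, \eqref{eq:extres} and Proposition~\ref{prop:tame}, the
first term is at least $-|E^\top\eta||\xi'-\xi|-C|\xi'-\xi|^2$. The second is
at least $-C|\xi'-\xi||Y'-z'|$. The third is at least
$-|\lambda-\Lambda||z'-z|-o(|z'-z|)$. Hence
\[
 |\nabla\Phi|(\xi,z)\le C\mu(\xi,z,\lambda),
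\]
with $C$ uniform for $\xi$ near $\bar\xi$.

By Proposition~\ref{prop:tame}, the sum of $\Phi$ and the indicator of a small
closed ball around $(\bar\xi,\bar z)$ satisfies the hypotheses of
Proposition~\ref{prop:loj}(a). This proves the lemma for Fr\'echet
subgradients. For a limiting subgradient, pass to the limit along
$z_j\to z$ and $\lambda_j\to\lambda$ with $\lambda_j\in\hat\partial G(z_j)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[EB and KL without nondegeneracy]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $K\subset\OO$ be compact, and let
$R>0$. There are a finite set $V\subset\R$ and constants $C,\epsilon>0$,
$q\ge1$ and $\theta\in[\frac12,1)$ such that
\begin{equation}\label{eq:main}
 \dist(f(x),V)^\theta\le C\|r\|\qquad\text{and}\qquad
 \dist(x,S)^q\le C\|r\|
\end{equation}
whenever $x\in\dom f$, $\lambda\in\partial G(y_x(T))$ and $r$ satisfy
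\eqref{eq:triple}.
\end{theorem}

\begin{proof}
Take $\Xi_0$ and $\epsilon\le1$ from Lemma~\ref{lem:shadow}. Choose $R'$ such
that $|y|,|p|\le R'$ for all $(t,y,p)\in K$. For $x,\lambda,r$ as in the
statement, let $\xi$ and $z$ be as in that lemma. Then $\xi\in\Xi_0$ and
$|z|,|\lambda|\le R'$.

Cover the compact set $\Xi_0\times\{z\in\dom G:|z|\le R'\}$ by finitely many
neighborhoods from Lemma~\ref{lem:finite}. Choose them so small that the
finite values of $\Phi$ on each differ from the value at its center by at most
one. Let $V$ be the set of values at the centers, and let $\theta$ be the
largest of the exponents. By \eqref{eq:shadow} and \eqref{eq:value},
\[
 \dist(f(x),V)\le\dist(\Phi(\xi,z),V)+C\|r\|^2
 \le C\|r\|^{1/\theta}+C\|r\|^2\le C\|r\|^{1/\theta}.
\]
This is the first inequality.

For the second, let $\Xi_1\subset\Xi$ be a finite union of closed balls
containing $\Xi_0$, and put
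\[
 \Sigma=\{(\xi,z,\lambda):\ \xi\in\Xi_1,\ \lambda\in\partial G(z),\
 |z|\le R',\ |\lambda|\le R'\}.
\]
This set is definable, since $\partial G$ is described by a first-order
formula. It is compact because $G$ is continuous on its closed domain. By
Proposition~\ref{prop:tame}, $\mu$ is continuous and definable on $\Sigma$.

Let $\Sigma_0$ be the zero set of $\mu$ in $\Sigma$. If it is empty, then
$\mu$ is bounded away from zero on $\Sigma$. By \eqref{eq:shadow}, no triple
as in the statement then exists once $\epsilon$ is small. Otherwise
Proposition~\ref{prop:loj}(b) and \eqref{eq:shadow} give a point
$(\xi^*,z^*,\lambda^*)\in\Sigma_0$ with $|\xi-\xi^*|\le C\|r\|^{1/q}$. By
\eqref{eq:extres}, $x_{\xi^*}\in S$. Since $\xi\mapsto x_\xi$ is Lipschitz on
$\Xi_1$,
\[
 \dist(x,S)\le\|x-x_\xi\|+\|x_\xi-x_{\xi^*}\|\le C\|r\|+C\|r\|^{1/q}.
\]
This proves the second inequality.
\end{proof}

\begin{corollary}\label{cor:kl}
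Let Assumption~\ref{ass:main} hold and let $G$ be analytic.
\begin{enumerate}
\item[(a)] At every critical point satisfying the Legendre condition, $f$ has
a KL exponent $\theta<1$ and an EB of some order $q$.
\item[(b)] If the problem is control-affine, this holds at every critical
point. Moreover, for each bounded set there is one choice of
$V,C,\epsilon,q,\theta$ such that \eqref{eq:main} holds for all $x$ in the set
and all $r\in\hat\partial f(x)$ with $\|r\|\le\epsilon$. In particular, $f$
has finitely many critical values on each bounded set.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:est}, one compact set $K\subset\OO$ serves for all
admissible points near a critical point $\bar x$ as in (a). In the
control-affine case one set $K$ serves for a whole bounded set. Apply
Theorem~\ref{thm:main} and \eqref{eq:subdiff}. Taking $r=0$ shows that the
critical values in question belong to $V$. Since $V$ is finite,
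$\dist(f(x),V)=|f(x)-f(\bar x)|$ when $f(x)$ is close to $f(\bar x)$.
Residuals larger than $\epsilon$ are covered in Definition~\ref{def:ebkl} by
increasing $C$.
\end{proof}

\section{Discussion and Application}\label{sec:app}

Throughout this section the problem is control-affine and $G$ is analytic.

\subsection{Convergence of Descent Methods}

KL arguments in a Hilbert space normally require a strongly convergent
subsequence. Here this is unnecessary, because \eqref{eq:main} is uniform on
bounded sets. The rest of the argument follows \cite{AB09,ABS13}.

\begin{corollary}\label{cor:descent}
Let $(x_j)$ be a bounded sequence in $\dom f$ such that, for some $a,b>0$,
\begin{equation}\label{eq:descent}
 f(x_{j+1})+a\|x_{j+1}-x_j\|^2\le f(x_j),\qquad
 \dist(0,\hat\partial f(x_{j+1}))\le b\|x_{j+1}-x_j\| .
\end{equation}
Then $\sum_j\|x_{j+1}-x_j\|<\infty$, and $x_j$ converges strongly to a point
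$x_*\in S$. With $\theta$ from Corollary~\ref{cor:kl}(b), the convergence is
R-linear if $\theta=\frac12$, and
$\|x_j-x_*\|=O(j^{-(1-\theta)/(2\theta-1)})$ otherwise.
\end{corollary}

\begin{proof}
The function $f$ is bounded below on bounded sets. So $f(x_j)$ decreases to a
limit $f_*$, and $\delta_j=\|x_{j+1}-x_j\|$ tends to zero. By \eqref{eq:main},
$f_*\in V$, and $e_j=f(x_j)-f_*$ satisfies $e_j^\theta\le C\delta_{j-1}$ for
large $j$. If some $e_j$ vanishes, the sequence is eventually constant.
Otherwise concavity gives
\[
 e_j^{1-\theta}-e_{j+1}^{1-\theta}\ge(1-\theta)\,a\,e_j^{-\theta}\delta_j^2
 \ge\frac{\delta_j^2}{C\delta_{j-1}} .
\]
Hence $2\delta_j\le\delta_{j-1}+C(e_j^{1-\theta}-e_{j+1}^{1-\theta})$.
Summing, and using $a\delta_{j-1}^2\le e_{j-1}$, we obtain
\[
 \sum_{i\ge j}\delta_i\le\delta_{j-1}+Ce_j^{1-\theta}\le Ce_{j-1}^{1-\theta}.
\]
So $(x_j)$ converges. Its limit is critical because $\nabla g+\partial I_h$ has
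a closed graph. Finally, $e_j^{2\theta}\le C(e_{j-1}-e_j)$. This recursion
gives geometric decay if $\theta=\frac12$, and $e_j=O(j^{-1/(2\theta-1)})$
otherwise \cite{AB09}.
\end{proof}

Consider the proximal gradient method
\[
 x_{j+1}=\prox_{\gamma_jI_h}\bigl(x_j-\gamma_j\nabla g(x_j)\bigr),
\]
where $\gamma_j$ is the first of $\bar\gamma,\bar\gamma/2,\dots$ for which the
first inequality in \eqref{eq:descent} holds. Suppose that $x_0\in\dom f$ and
that $\{f\le f(x_0)\}$ is bounded. Boundedness is automatic if $d=0$ and
$\ell_0$ and $G$ are bounded below. All trial points then lie in one bounded
admissible set. So \eqref{eq:taylor} bounds $\gamma_j$ away from zero, and
\eqref{eq:lip} gives the second inequality in \eqref{eq:descent}.
Corollary~\ref{cor:descent} therefore applies. It covers in particular the
gradient projection method for box-constrained controls and iterative soft
thresholding for sparse controls.

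\subsection{Discretization of the Control}

The error bound yields a convergence rate for discretizations without a
second-order condition. Restrict \eqref{eq:problem} to controls that are
constant on the cells of a mesh of width at most $\tau$, with the state
equation solved exactly.

\begin{corollary}
For every $R>0$ there are $C,\tau_0>0$ and $q\ge1$ such that, for
$\tau\le\tau_0$, every critical point $x_\tau$ of the restricted problem with
$\|x_\tau\|\le R$ satisfies $\dist(x_\tau,S)\le C\tau^{1/q}$.
\end{corollary}

\begin{proof}
Write $x_\tau=(s,u)$ and $\beta=B(\cdot,y_{x_\tau})^\top p_{x_\tau}$, and let
$\bar\beta$ be the cellwise average of $\beta$. Criticality for the restricted
problem means that $E^\top p_{x_\tau}(0)=0$ and
$0\in\alpha u+\bar\beta+\partial h(u)$ almost everywhere. Hence
$(0,\beta-\bar\beta)\in\hat\partial f(x_\tau)$. The state and adjoint
equations bound $\beta$ in $H^1$, so $\|\beta-\bar\beta\|\le C\tau$. Now apply
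Corollary~\ref{cor:kl}(b).
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass:main} and the Legendre condition, analytic control
problems for ordinary differential equations satisfy a H\"older error bound
and a KL inequality whatever their switching structure. The family of
extremals takes the place of the active manifold, and the bound on switchings
makes the objective subanalytic on it. The exponents we obtain are not
explicit. Our results do not cover pathwise state constraints or unbounded
terminal multipliers. For general semialgebraic convex control sets and for
partial differential equations, Appendix~\ref{app:counter} shows that power
desingularizers do not suffice. We leave open whether the KL property always
holds there with a general desingularizer.

\appendix
\section{Counterexamples}\label{app:counter}

\subsection{Analytic Problems without a KL Exponent}

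Let $\Omega$ be a bounded domain, $\mathcal K\subseteq\R^m$ a closed convex
cone and $s=(a,b)\in\R^2$. Consider
\begin{equation}\label{eq:counter}
 f(s,u)=A(s)+\int_\Omega\Bigl(\tfrac12|u|^2-\ip{w(\omega,s)}u\Bigr)d\omega,
 \qquad u(\omega)\in\mathcal K\text{ a.e.},
\end{equation}
where $w$ is polynomial and $A$ is analytic. If $\Omega$ is an interval, this
is a control-affine instance of \eqref{eq:problem}, with two constant states
$a,b$ and a third state that integrates $-\ip wu$. So
Corollary~\ref{cor:kl} applies when $\Omega$ is an interval and $\mathcal K$
is polyhedral. Neither restriction can simply be dropped.

\begin{proposition}
In each of the following cases, $w$ and $A$ can be chosen so that
\eqref{eq:counter} has a critical point with no KL exponent $\theta<1$, even
if the inequality is required only above the critical value:
\begin{enumerate}
\item[(a)] $\Omega=(-1,1)$ and
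$\mathcal K=\{v\in\R^3:v_1\ge(v_2^2+v_3^2)^{1/2}\}$;
\item[(b)] $\Omega=(-1,1)^2$ and $\mathcal K=\R^2_+$, with $A$ polynomial.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $s$, the minimizer in $u$ is the pointwise projection
$u_s=P_{\mathcal K}(w(\cdot,s))$, which depends continuously on $s$. The
function
\[
 \varphi(s)=f(s,u_s)=A(s)-\tfrac12\|u_s\|^2
\]
is $C^1$, because $\frac12|P_{\mathcal K}(\cdot)|^2$ has gradient
$P_{\mathcal K}$. The same fact gives
$(\nabla\varphi(s),0)\in\hat\partial f(s,u_s)$. Put $L(a)=\log(1/|a|)$. In
both cases we arrange that, for $|a|,|b|<1$ and some $\kappa>0$,
\begin{equation}\label{eq:log}
 \varphi(a,b)=\kappa\,a^3\bigl(bL(a)-1\bigr).
\end{equation}

In case (a), take $w=(-ab,\omega,a)$. Then
$\frac12|P_{\mathcal K}w|^2=\frac14(\sqrt{\omega^2+a^2}-ab)^2$, and
\[
 \int_{-1}^1\sqrt{\omega^2+a^2}\,d\omega
 =\sqrt{1+a^2}+a^2\log\bigl(1+\sqrt{1+a^2}\bigr)+a^2L(a).
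\]
So $\frac12\|u_s\|^2=A_0(s)-\frac12a^3bL(a)$ with $A_0$ analytic on $\R^2$.
The choice $A=A_0-\frac12a^3$ gives \eqref{eq:log} with $\kappa=\frac12$.

In case (b), let $Q(c)=\frac12\int_\Omega(c-\omega_1\omega_2)_+^2\,d\omega$.
For $|c|<1$, the second derivative $Q''(c)$ is the area of
$\{\omega_1\omega_2<c\}$, which is $2+2c+2cL(c)$. Hence
$Q(c)=Q_0(c)+\frac13c^3L(c)$ for a polynomial $Q_0$. Take
\[
 w=\bigl((1-b)(a-\omega_1\omega_2),\ (1+b)(-a-\omega_1\omega_2)\bigr).
\]
Then
\[
 \tfrac12\|u_s\|^2=(1-b)^2Q(a)+(1+b)^2Q(-a)=A_0(s)-\tfrac43a^3bL(a)
\]
with $A_0$ polynomial. The choice $A=A_0-\frac43a^3$ gives \eqref{eq:log} with
$\kappa=\frac43$.

In both cases $(0,u_0)$ is critical with value zero. Let $a\downarrow0$ and
$b=3/(3L(a)-1)$, so that $s\to0$. Along this curve $\partial_a\varphi=0$, and
\[
 \varphi=\frac{\kappa a^3}{3L(a)-1}>0,\qquad|\nabla\varphi|=\kappa a^3L(a).
\]
Thus $|\nabla\varphi|/\varphi^\theta\to0$ for every $\theta<1$.
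\end{proof}

Case (b) can be read as an elliptic control problem. If $-\Delta y+y=u$ with
zero Neumann data, the weak formulation turns $\int_\Omega\ip wu$ into the
linear state cost $\int_\Omega(\ip{\nabla w}{\nabla y}+\ip wy)$.

\subsection{The Role of the Legendre Condition}

Let $f(u)=\int_0^1W(u)\,dt$ with $|u|\le2$. Take a polynomial $W$ with two
nondegenerate local minimizers $v_0,v_1\in(-2,2)$ such that $W(v_1)>W(v_0)$.
The control equal to $v_1$ on $[0,\delta]$ and to $v_0$ elsewhere is critical.
As $\delta\downarrow0$ it converges in $L^2$ to $\bar u\equiv v_0$, and its
value decreases strictly to $f(\bar u)$. So the KL property fails at $\bar u$
for every desingularizer, although $H_{uu}=W''(v_0)>0$ along $\bar u$. This is
why the definition of $\OO$ involves all $v\in U$.

\section{Proofs of Results in Section~\ref{sec:prelim}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pa}}

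(a) Take a closed ball near which the pieces $X_i$ are analytic. Partition it
according to the set of pairs $(i,j)$ for which $X_i(z)=X_j(z)$. The parts are
definable, so they split into finitely many connected definable sets. On each
of these, the sets $\{X=X_i\}$ are relatively closed, cover it, and are
pairwise equal or disjoint. Hence $X$ agrees there with a single piece. Its
graph over the ball is therefore definable.

(b) By (a), a small open ball around $\bar z$ splits into finitely many cells,
on each of which $\prox_h$ is a single piece. The closures of the open cells
cover the ball. Near $\bar z$ we need only those open cells whose closure
contains $\bar z$. Let $\Pi_i$ be the piece on such a cell. By continuity it
agrees with $\prox_h$ on the closure of the cell.

Recall that $\prox_h=\nabla\psi$ for the convex function
\[
 \psi(z)=\ip z{\prox_h(z)}-\tfrac12|\prox_h(z)|^2-h(\prox_h(z)),
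\]
and that $\prox_h$ is nonexpansive. So $\nabla\Pi_i$ is symmetric with
eigenvalues in $[0,1]$ on the cell, and hence at $\bar z$. By analyticity it
is symmetric on the whole ball, so $\Pi_i$ is the gradient of an analytic
function. That function differs from $\psi$ by a constant on the closure of
the connected cell. Thus $\psi$ is piecewise analytic. The displayed formula
shows that $h\circ\prox_h$ is piecewise analytic as well. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

In both cases of Assumption~\ref{ass:main}(iv), for $t\in[0,T]$, bounded
$(y,p)$ and $v\in U$, we have
\[
 |F_y|+|\ell_y|+|H_{yy}|\le C(1+|v|),\qquad |F_u|+|H_{yu}|+|H_{uu}|\le C .
\]
The states are bounded by Assumption~\ref{ass:main}(v), and the controls are
bounded in $L^1$. Gronwall's inequality gives the bound on the adjoints and
the Lipschitz estimates for $y$ and $p$. The estimate for $\Gamma$ follows,
because $H_u$ has bounded derivatives in $(y,p,v)$.

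Write $x'=(s',u')$, $y=y_x$, $y'=y_{x'}$ and $p=p_{x,\lambda}$. Integrating
the derivative of $\ip p{y'-y}$ gives
\begin{multline*}
 J_0(x')-J_0(x)+\ip\lambda{y'(T)-y(T)}=\ip{E^\top p(0)}{s'-s}\\
 +\int_0^T\bigl[H(t,y',p,u')-H(t,y,p,u)-\ip{H_y(t,y,p,u)}{y'-y}\bigr]dt .
\end{multline*}
Since $U$ is convex, Taylor's formula shows that the integrand differs from
$\ip{H_u(t,y,p,u)}{u'-u}$ by at most $C(1+|u|+|u'|)|y'-y|^2+C|u'-u|^2$. This
proves \eqref{eq:taylor}. Adding the subgradient inequality for the convex
function $I_h$ gives \eqref{eq:weak}. \qed

\end{document}
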